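# Online learning from adversarial positive and random negative examples – Mistake bounds for VC classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many online detection tasks the negative examples are drawn i.i.d. from an unknown distribution, while the positive examples are chosen by an adversary. We ask whether finite VC dimension suffices for learning in this situation, and show that the answer depends on what the adversary observes. If it does not see the negative examples, the optimal number of mistakes over $T$ rounds for VC dimension $d$ is $\Theta(d\log(eT/d))$, as for i.i.d. data. If it sees them, there is a class of VC dimension two on which every learner makes at least $T/2-1/4$ expected mistakes. If it sees all but the latest $n$, the optimal bound is $dT/(n+d)$ up to a logarithmic factor.

The impossibility result settles a question left open by Goel, Hanneke, Moran and Shetty. When the distribution is unknown, finite VC dimension does not guarantee sublinear error for prediction with abstention under adversarial injections. When the distribution is known, we improve their $O(d^2\log T)$ bound to the optimal $O(d\log(eT/d))$.

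## 1 Introduction

Online learning from adversarial positive and random negative examples is a form of sequential binary classification in which only one of the two classes obeys a statistical assumption. Spam filtering, fraud detection and intrusion detection are typical cases. Legitimate traffic can be modeled as a random sample. Malicious traffic is written by someone who wants to evade the detector, and who may be watching the legitimate traffic.

Neither of the two classical theories describes this situation. On i.i.d. data, every class of VC dimension $d$ can be learned with $O(d\log T)$ expected mistakes [Haussler et al., 1994]. On fully adversarial data, learning requires finite Littlestone dimension, which excludes even thresholds on the line [Littlestone, 1988]. We study the following question:

> *Is every class of finite VC dimension learnable online when the positive examples are adversarial and the negative examples are drawn from an unknown distribution?*

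This is the one-sided case of a question left open by Goel et al. [2023]. In their *injection model*, an adversary inserts correctly labeled examples of either label into an i.i.d. stream, and the learner may abstain, free of charge on inserted examples. They proved that every VC class is learnable when the distribution is known. Without that knowledge, learnability against an adaptive adversary has, as far as we know, been established only for special classes.

**Various setups for the adversary.** The adversary always knows the target concept, the distribution and the learning algorithm. We consider four setups, defined formally in Section 2.

- *Oblivious:* the adversary does not see the negative instances.
- *Lagged:* it sees all negative instances except the latest $n$.
- *Adaptive:* it sees the whole past.
- *Adaptive with sample access:* it sees the whole past, and the learner can draw its own samples from the distribution.

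A setup is *realizable* if a fixed concept in the class produces all labels, and *agnostic* if this is not assumed.

**Our Contributions.** We make two main contributions.

1. We answer the question above, with bounds that are tight up to at most a logarithmic factor for every lag.
2. We answer the question of Goel et al. in the negative, and find the optimal rate in their model when the distribution is known.

The individual results are as follows.

- *Oblivious setup.* Theorem 4 gives $O(d\log(eT/d))$ mistakes for every VC class, along with an agnostic guarantee. Theorem 1 shows that the mistake bound is optimal.
- *Adaptive setup.* Theorem 5 gives a class of VC dimension two on which no learner improves on coin flipping by more than $1/4$ of a mistake. Corollary 6 transfers this to the injection model.
- *Lagged setup.* Theorem 5 and Corollary 8 show that a lag of $n$ leads to $\tilde\Theta(dT/(n+d))$ mistakes.
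- *Sample access.* Theorem 9 handles the injection model with arbitrary labels. Corollary 10 gives the optimal realizable rate.

*Table 1: Worst-case bounds over classes of VC dimension $d$, for $2\le d\le T$ and $n\le T$. The earlier results were proved in the injection model.*

| Setup | This work | Earlier work |
|---|---|---|
| Oblivious, realizable | $\Theta(d\log(eT/d))$ | sublinear, polynomial in $T$ [Yu and Blanchard, 2026] |
| Oblivious, agnostic (regret) | $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log(eT/d)})$ | |
| Lag $n$, realizable | $\tilde\Theta(dT/(n+d))$ | |
| Adaptive, realizable (both models) | between $T/2-1/4$ and $T/2$ | $\Omega(\sqrt T)$ [Edelman and Goel, 2026] |
| Injection model, realizable, sample access | $\Theta(d\log(eT/d))$ | $O(d^2\log T)$ [Goel et al., 2023] |

**Related works.** The closest works concern the injection model with an unknown distribution. Goel et al. [2023] obtain error $\tilde O(\sqrt T)$ for classes of VC dimension one. Edelman and Goel [2026] prove a matching $\Omega(\sqrt T)$ lower bound, and give sublinear bounds for classes of finite inference or certificate dimension. Yu and Blanchard [2026] obtain sublinear error for all VC classes against oblivious adversaries. Against adaptive adversaries, they do so for structured classes such as linear classifiers. Corollary 6 shows that some structural assumption beyond finite VC dimension is necessary.

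Other models between the stochastic and adversarial extremes restrict the distribution of *every* instance. These include i.i.d. instances with adversarial labels [Lazaric and Munos, 2012] and smoothed adversaries [Haghtalab et al., 2024; Blanchard et al., 2026]. We place no distributional restriction on the positive instances.

Our learner uses multiplicative weights [Littlestone and Warmuth, 1994] over the behaviors of the class on a sample, as do Lazaric and Munos [2012]. Its analysis rests on the density bound for one-inclusion graphs [Haussler et al., 1994], in a weighted form that goes back to Haussler [1995]. Goel et al. [2023] also measure progress on fresh samples, through shattering probabilities. The first step of our lower bound follows the pattern of replicated secret sharing [Ito et al., 1987]. The second is in the spirit of covering constructions that remove short cycles from hypergraphs [Otto, 2012].

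Proofs that do not appear in the main text are given in the appendix.

## 2 Setting

Let $\mathcal C$ be a class of concepts $c:\mathcal X\to\{0,1\}$, which we also view as subsets of $\mathcal X$. Let $d\ge1$ be its VC dimension. We assume throughout that the functions we integrate are measurable.

An *environment* consists of a distribution $\mu$ over $\mathcal X$ and an adversary. Let $u_1,u_2,\dots$ be i.i.d. draws from $\mu$. In each round $t\in[T]$ the adversary makes one of two moves.

- It *passes*. Then $x_t$ is the first unused $u_j$, and $y_t=0$.
- It *injects* an instance $x_t$ of its choice. Then $y_t=1$.

The learner sees $x_t$, predicts $\hat y_t\in\{0,1\}$ using fresh coins, and then sees $y_t$. It knows $\mathcal C$ but not the environment. Let $N_t$ be the number of passes before round $t$.

**Definition 1 (lag).** An adversary has *lag* $n$ if its move in round $t$ is a function of its own random seed, the learner's coins from earlier rounds, and the $u_j$ with $j\le N_t-n$. It is *adaptive* if $n=0$ and *oblivious* if $n=\infty$. An environment is *realizable* if some $c^\star\in\mathcal C$, fixed before the first round, satisfies $\mu(c^\star)=0$ and contains every injected instance.

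We write $M=|\{t:\hat y_t\ne y_t\}|$ and $\mathrm{OPT}=\min_{c\in\mathcal C}|\{t:c(x_t)\neq y_t\}|$. The *regret* is $\mathbb E[M-\mathrm{OPT}]$.

**Definition 2 (injection model [Goel et al., 2023]).** In each round, an adversary who sees the whole past either injects $x_t$ or passes. After a pass, $x_t$ is a fresh draw from a fixed distribution $\mathcal D$. The learner outputs $\hat y_t\in\{0,1,\bot\}$ and then sees $y_t$. In the realizable case, $y_t=c^\star(x_t)$ for a fixed $c^\star\in\mathcal C$. In the agnostic extension, the adversary chooses $y_t$ after seeing $x_t$ and before the learner acts. The error is $\mathrm{Mis}+\mathrm{Abs}$, where
$$\mathrm{Mis}=|\{t:\hat y_t=1-y_t\}|,\qquad \mathrm{Abs}=|\{t:\text{round $t$ is a pass and }\hat y_t=\bot\}|.$$

Each of our environments is an instance of the injection model with $\mathcal D=\mu$. On such an instance, replacing every output $\bot$ by $1$ gives a learner with
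$$M=\mathrm{Mis}+\mathrm{Abs}.\tag{1}$$

**Notations:** A finite sequence $R$ of instances partitions $\mathcal C$ into *cells*, where two concepts share a cell if they agree on $R$. We write $Rx$ for $R$ followed by $x$. A *weight function* is a map $w:\mathcal C\to(0,1]$ that takes finitely many values. For $B\subseteq\mathcal C$, let $w(B)=\max_{c\in B}w(c)$, with $w(\varnothing)=0$. Define
$$Z(w,R)=\sum_{B\text{ cell of }R}w(B),\qquad s(w,R,x)=\frac{Z(w,Rx)}{Z(w,R)}-1.$$
When $x$ is clear, let $B_y=\{c\in B:c(x)=y\}$. Since $w(B)=\max\{w(B_0),w(B_1)\}$,
$$s(w,R,x)=\frac{1}{Z(w,R)}\sum_{B\text{ cell of }R}\min\{w(B_0),w(B_1)\}\in[0,1].\tag{2}$$

## 3 Analysis of Learning with Adversarial Positives – Oblivious setup

We start with lower bounds. An oblivious adversary can simulate any i.i.d. stream, so the classical hard instances apply.

**Theorem 1.** *Let $T\ge d\ge1$.*

*(i) There is a class of VC dimension $d$ such that every learner has $\mathbb E[M]\ge\frac d2\ln(1+\frac T{2d})$ in some realizable oblivious environment.*

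*(ii) For every class of VC dimension $d$, every learner has regret at least $\frac14\sqrt{dT}$ in some oblivious environment.*

All our upper bounds use Algorithm 1, with different choices of the reference sequences $R_t$.

> **Algorithm 1: Voting over cells**
>
> **Input:** a parameter $\eta\in(0,1/2]$.
>
> Set $w_1\equiv1$. In round $t$, given $x_t$ and a reference sequence $R_t$:
>
> 1. Split each cell $B$ of $R_t$ into $B_0$ and $B_1$ according to $x_t$. The cell votes $y\in\{0,1\}$ if $w_t(B_{1-y})\le(1-\eta)w_t(B_y)$. If this holds for neither label, it votes $\bot$.
> 2. Draw a cell $B$ with probability $w_t(B)/Z(w_t,R_t)$ and output its vote.
> 3. Receive $y_t$ and set $w_{t+1}(c)=w_t(c)(1-\eta)^{\mathbb 1[c(x_t)\ne y_t]}$.

Let $q_t(a)$ be the probability that step 2 outputs $a\in\{0,1,\bot\}$. The next lemma says that wrong votes reduce $Z$, and that $\bot$ is likely only if adding $x_t$ to the reference sequence would increase $Z$.

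**Lemma 2.** *In every round,*

*(i) $Z(w_{t+1},R_t)\le\big(1-\eta\,q_t(1-y_t)\big)Z(w_t,R_t)$;*

*(ii) $q_t(\bot)\le2s(w_t,R_t,x_t)$ and $q_t(\bot)\le4s(w_{t+1},R_t,x_t)$.*

Whatever the weights are, a typical member of a sample increases $Z$ very little.

**Lemma 3.** *Let $w$ be a weight function and $U=(a_1,\dots,a_j)\in\mathcal X^j$. Let $U_{-i}$ be $U$ without its $i$-th entry. Then $\sum_{i=1}^js(w,U_{-i},a_i)\le2d$.*

We now take the past negative instances as the reference sequence. Positive instances then change the weights but never create new cells, so they cannot increase $Z$.

**Theorem 4.** *Run Algorithm 1 with $R_t=(u_1,\dots,u_{N_t})$, and predict $1$ in place of $\bot$. Against an oblivious adversary that passes at most $N$ times, where $N\ge d$,*
$$\mathbb E[M]\le(1+\eta)\,\mathbb E[\mathrm{OPT}]+\frac{6d}{\eta}\ln\frac{eN}{d}.$$

In the realizable case, $\eta=1/2$ gives $\mathbb E[M]\le12d\ln(eN/d)$, however many positives are injected. With $N=T$ this matches Theorem 1(i). In the agnostic case, $\eta=\min\{1/2,\sqrt{d\ln(eT/d)/T}\}$ gives regret $O(\sqrt{dT\ln(eT/d)})$.

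## 4 Analysis of Learning with Adversarial Positives – Beyond oblivious adversaries

### 4.1 Lower bounds

The labels tell the learner which past instances came from $\mu$, so it accumulates a clean sample of $\mu$. Our main theorem shows that this sample can be useless once the adversary has seen it.

**Theorem 5.** *Let $d\ge2$ and $r=\lfloor d/2\rfloor$. There is a class of VC dimension at most $d$ on a countable domain with the following property. For all integers $T\ge1$ and $n\ge0$ and every learner, some realizable environment with lag $n$ forces*
$$\mathbb E[M]\ge\frac T2\cdot\frac{r(r+n)}{(r+2n)^2}-\frac14 .$$
*In particular, an adaptive adversary forces $T/2-1/4$ expected mistakes when $d=2$.*

Combining this with (1) gives the following.

**Corollary 6.** *There is a class of VC dimension at most two such that, in the realizable injection model with unknown distribution, every learner has worst-case expected error at least $T/2-1/4$ for every $T$.*

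This holds even if the learner is told after each round whether it was an injection, since the label already reveals that. The dimension cannot be lowered, because classes of VC dimension one admit error $\tilde O(\sqrt T)$ [Goel et al., 2023].

The proof of Theorem 5 uses the following objects. Let $I$ be a finite set of positive integers and let $0\le k<|I|$. A *word* is a sequence over $I\cup\{0\}$, of length at most $k$, in which no nonzero symbol repeats. A word records a history: $i\in I$ stands for the negative point with index $i$, and $0$ stands for an injection.

A family of sets has the *triple property* if, whenever three distinct points lie in a common member, one of them lies in every member that contains the other two. Such a family shatters no three points.

**Definition 3 (gadget).** A *gadget* of depth $k$ on $I$ has a finite nonempty set $\Omega$ of *worlds* and a finite set $X$ of points, each carrying an index in $I$. For every world $\omega$ it specifies:

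- a point $p(\omega,i)$ of index $i$ for each $i\in I$;
- a point $z(\omega,h)$ for each nonempty word $h$, where $z(\omega,h)=p(\omega,i)$ if $h$ ends in $i\neq0$.

Put
$$P(\omega)=\{p(\omega,i):i\in I\},\qquad F(\omega)=\{z(\omega,h):h\text{ ends in }0\},\qquad\Omega_v=\{\omega:v\in P(\omega)\}.$$
Points $v,v'$ are *separated* if $\Omega_v\cap\Omega_{v'}=\varnothing$. The *transcript* $\mathrm{tr}(\omega,h)$ lists $z(\omega,h')$ for the nonempty prefixes $h'$ of $h$, in order. The gadget is *good* if it satisfies four conditions.

- **(G1)** For every word $h$ with $|h|<k$, the transcripts $\mathrm{tr}(\omega,h0)$ and $\mathrm{tr}(\omega,hi)$ have the same distribution. Here $\omega$ is uniform, and $i$ is independent and uniform among the elements of $I$ not in $h$.
- **(G2)** $F(\omega)\cap P(\omega)=\varnothing$ for every $\omega$.
- **(G3)** For every $\omega$, any two distinct points of $F(\omega)$ are separated.
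- **(G4)** The family $\{F(\omega):\omega\in\Omega\}$ has the triple property.

In world $\omega$, the negatives are uniform on $P(\omega)$ and the target is $F(\omega)$. By (G1), an injection looks exactly like a new negative. Conditions (G2) and (G4) give realizability and VC dimension at most two. Condition (G3) is needed only for the induction.

**Lemma 7.** *For every $I$ and every $0\le k<|I|$, there is a good gadget of depth $k$ on $I$.*

The induction has two steps. First, we combine independent smaller gadgets, one for each possible first symbol $j$. The negative point with index $j$ carries information about all of them except the $j$-th. The game can therefore continue in a gadget about which the learner knows nothing. This secures (G1), but gives no control of the VC dimension.

Second, we attach part of a random table to every point. A single point reveals nothing about the sum of the table. Two positive points either identify the entire target, or reveal the sum and with it the embedded smaller gadget in which they lie. This secures (G4).

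### 4.2 Upper bounds

An adversary with lag $n$ is oblivious over any stretch of $n$ negatives. As a result, Theorem 5 is tight up to a logarithmic factor.

**Corollary 8.** *Let $n\ge d$. Restart the learner of Theorem 4 after every $n$-th negative example. Against an adversary with lag $n$,*
$$\mathbb E[M]\le(1+\eta)\,\mathbb E[\mathrm{OPT}]+\Big\lceil\frac Tn\Big\rceil\frac{6d}\eta\ln\frac{en}d .$$

In particular, any known lag that tends to infinity with $T$ makes every VC class learnable with $o(T)$ mistakes. For $n<d$, Theorem 5 already gives $\Omega(T)$.

## 5 Analysis of Learning with Sample Access

A learner that can sample from the distribution can use a reference sequence that the adversary has not seen. We state the result in the more general injection model. By (1), it also applies to adversarial positives when the learner can sample from $\mu$.

**Theorem 9.** *Let $b\ge d$. In the agnostic injection model, run Algorithm 1 with a fresh sample $R_t\sim\mathcal D^b$ in each round. Then*
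$$\mathbb E[\mathrm{Mis}]\le(1+\eta)\,\mathbb E[\mathrm{OPT}]+\frac d\eta\ln\frac{eb}d .$$
*Conditioned on any history and on a pass in round $t$, the learner abstains with probability at most $4d/(b+1)$.*

**Corollary 10.** *Consider the realizable injection model with sample access to $\mathcal D$.*

*(i) For every $\alpha\in(0,1]$, some learner has $\mathbb E[\mathrm{Mis}]\le2d\ln(5e/\alpha)$ for all horizons, and abstains on each pass with probability at most $\alpha$.*

*(ii) For $T\ge d$, the optimal worst-case expected error over classes of VC dimension $d$ is $\Theta(d\ln(eT/d))$.*

*Proof.* Apply Theorem 9 with $\eta=1/2$. Taking $b=\lceil4d/\alpha\rceil\le5d/\alpha$ gives (i). Taking $b=T$ gives expected error at most $2d\ln(eT/d)+4d$.

For the lower bound, use the stream from the proof of Theorem 1(i), with no injections. Its instances are i.i.d. from a fixed distribution, so sample access does not help. Replacing $\bot$ by $1$ gives a learner with $M\le\mathrm{Mis}+\mathrm{Abs}$, and that proof applies to it. ∎

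## 6 Conclusion

For VC classes, adversarial positive examples do not change the worst-case order of the mistake bound, provided that they are chosen independently of the negative sample. If they may depend on that sample, learning can be impossible in VC dimension two, even with abstention.

Logarithmic gaps remain in the agnostic and lagged bounds. Our results are information-theoretic: Algorithm 1 enumerates all cells, and the gadgets have tower-type size. We leave open a characterization of the classes that are learnable against adaptive adversaries.

## A Useful Theorems

**Lemma 11 [Haussler et al., 1994].** *If $V\subseteq\{0,1\}^j$ has VC dimension at most $d$, then at most $d|V|$ unordered pairs of elements of $V$ are at Hamming distance one.*

**Lemma 12 [Sauer, 1972].** *A class of VC dimension $d\ge1$ has at most $(eb/d)^d$ cells on any sequence of $b\ge d$ instances.*

We also use $\ln\frac1{1-\eta}\le\eta(1+\eta)$ for $0<\eta\le1/2$.

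## B Missing Proofs from Section 3

**Proof of Theorem 1.** Consider any distribution over labeled examples that gives the label $0$ positive probability. Let $\mu$ be the law of the instance given label $0$. In each round, the adversary privately draws a labeled example, injects it if it is positive, and passes otherwise. This adversary is oblivious, and the resulting stream is i.i.d. from the given distribution. It therefore suffices to treat i.i.d. streams.

(i) Let $\mathcal X=[d]\times[0,1]$ and $c_\theta=\{(j,a):a\le\theta_j\}$ for $\theta\in[0,1]^d$. This class has VC dimension $d$. Draw $\theta$ uniformly, and let the instances be uniform on $\mathcal X$ and labeled by $c_\theta$.

Suppose that $x_t$ has first coordinate $j$, as do exactly $k$ earlier instances. Those instances cut $[0,1]$ into intervals. Given the past, $\theta_j$ is uniform on one such interval $J$. The second coordinate of $x_t$ falls in $J$ with probability $|J|$. If its relative position in $J$ is $\xi$, any prediction errs with probability at least $\min\{\xi,1-\xi\}$, which has mean $1/4$.

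The expectation of $|J|$ is the probability that two specified variables among $k+2$ i.i.d. uniform ones are adjacent in order, which is $2/(k+2)$. Since $\mathbb E[k]=(t-1)/d$, Jensen's inequality gives
$$\mathbb E[M]\ge\sum_{t=1}^T\frac{d}{2(t-1+2d)}\ge\frac d2\ln\Big(1+\frac T{2d}\Big).$$
Some fixed $\theta$ attains at least this average.

(ii) Let the instances be uniform on $d$ shattered points $a_1,\dots,a_d$, with independent fair labels. Then $\mathbb E[M]=T/2$. Also $\mathrm{OPT}=T/2-\frac12\sum_j|S_j|$, where $S_j=\sum_t(2y_t-1)\mathbb 1[x_t=a_j]$.

Put $\nu=T/d\ge1$. Then $\mathbb E[S_j^2]=\nu$ and $\mathbb E[S_j^4]\le\nu+3\nu^2\le4\nu^2$. By Hölder's inequality,
$$\mathbb E|S_j|\ge\frac{(\mathbb E S_j^2)^{3/2}}{(\mathbb E S_j^4)^{1/2}}\ge\frac{\sqrt\nu}2.$$
The regret is thus at least $d\sqrt\nu/4=\sqrt{dT}/4$. ∎

**Proof of Lemma 2.** Write $y=y_t$.

(i) A cell that votes $1-y$ has $w_t(B_y)\le(1-\eta)w_t(B_{1-y})$. Hence $w_t(B)=w_t(B_{1-y})$ and
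$$w_{t+1}(B)=\max\{w_t(B_y),(1-\eta)w_t(B_{1-y})\}=(1-\eta)w_t(B).$$
No cell gains weight. Summing over the cells proves the claim.

(ii) A cell that votes $\bot$ has $\min\{w_t(B_0),w_t(B_1)\}>(1-\eta)w_t(B)\ge w_t(B)/2$. By (2), this gives the first inequality.

Since $w_{t+1}\ge w_t/2$, such a cell also has $\min\{w_{t+1}(B_0),w_{t+1}(B_1)\}\ge w_t(B)/4$. The second inequality follows from (2) and $Z(w_{t+1},R_t)\le Z(w_t,R_t)$. ∎

**Proof of Lemma 3.** Identify the cells of $U$ with their label vectors. These form a set $V\subseteq\{0,1\}^j$ of VC dimension at most $d$. Join two vectors by an edge if they differ in exactly one coordinate.

The edges in direction $i$ correspond to the cells of $U_{-i}$ that $a_i$ splits into two nonempty parts. Let $V_\theta=\{B\in V:w(B)>\theta\}$. Applying Lemma 11 to each $V_\theta$ gives
$$\begin{aligned}\sum_i\big(Z(w,U)-Z(w,U_{-i})\big)&=\sum_{\text{edges }\{B,B'\}}\min\{w(B),w(B')\}\\&=\int_0^1|\{\text{edges within }V_\theta\}|\,d\theta\\&\le d\int_0^1|V_\theta|\,d\theta=d\,Z(w,U).\end{aligned}$$
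By (2), $Z(w,U_{-i})\ge Z(w,U)/2$ for every $i$. The claim follows. ∎

**Proof of Theorem 4.** The coins of round $t$ are independent of the stream up to and including round $t$. Hence $\mathbb E[M]=\mathbb E\sum_t\ell_t$, where
$$\ell_t=q_t(1-y_t)+\mathbb 1[y_t=0]\,q_t(\bot).$$

Let $Z_t=Z(w_t,R_t)$. Put $s_t=s(w_{t+1},R_t,x_t)$ if $y_t=0$, and $s_t=0$ otherwise. In both cases $Z_{t+1}=(1+s_t)Z(w_{t+1},R_t)$. By Lemma 2(i),
$$\ln Z_{t+1}\le\ln Z_t-\eta\,q_t(1-y_t)+s_t .$$
We have $Z_1=1$ and $Z_{T+1}\ge(1-\eta)^{\mathrm{OPT}}$. Summing over $t$ and using Lemma 2(ii), every stream satisfies
$$\sum_t\ell_t\le(1+\eta)\mathrm{OPT}+\Big(\frac1\eta+4\Big)\sum_ts_t\le(1+\eta)\mathrm{OPT}+\frac3\eta\sum_ts_t.\tag{3}$$

Condition on the adversary's seed and all the learner's coins. This fixes the adversary's moves and leaves $u_1,u_2,\dots$ i.i.d. Suppose that round $t$ is the $j$-th pass, and let $U=(u_1,\dots,u_j)$.

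The function $w_{t+1}$ depends on $U$ only through the counts $\sum_{i\le j}c(u_i)$, so it is invariant under permutations of $U$. The $j$ variables $s(w_{t+1},U_{-i},u_i)$ therefore have the same expectation, and the last of them is $s_t$. By Lemma 3 and (2), $\mathbb E[s_t]\le\min\{1,2d/j\}$. Thus
$$\mathbb E\sum_ts_t\le2\sum_{j=1}^N\min\{1,d/j\}\le2d\ln\frac{eN}d.\tag{4}$$
Substituting (4) into (3) proves the theorem. ∎

## C Missing Proofs from Section 4

We first prove Lemma 7, using an intermediate notion. In a gadget of depth $k\ge1$, define the *branch* of a symbol $j\in I\cup\{0\}$ by
$$F^j(\omega)=\{z(\omega,h):h\text{ begins with }j\text{ and ends in }0\}.$$
Then $F(\omega)=\bigcup_jF^j(\omega)$.

**Definition 4 (keyed gadget).** A *keyed gadget* is a gadget of depth $k\ge1$ together with maps $\kappa_j$ on $\Omega$, one for each $j\in I\cup\{0\}$. The maps must have pairwise disjoint ranges, and the following must hold.

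- **(K1)** Condition (G1) holds for the empty word. For a word that begins with $j$, it holds conditionally on every value of $\kappa_j(\omega)$.
- **(K2)** $F(\omega)\cap P(\omega)=\varnothing$ for every $\omega$.
- **(K3)** Distinct points of the same branch $F^j(\omega)$ are separated.
- **(K4)** For every $j$ and every value $\kappa$ of $\kappa_j$, the family $\{F^j(\omega):\kappa_j(\omega)=\kappa\}$ has the triple property.

The gadget is *strongly keyed* if it also satisfies:

- **(K5)** If $v\in F^j(\omega)$ and $v'\in F^l(\omega)$ with $j\neq l$, then $v$ and $v'$ are separated.

**Lemma 13.** *Let $1\le k<|I|$. Suppose that for each $j\in I\cup\{0\}$ there is a good gadget of depth $k-1$ on $I\setminus\{j\}$. Then there is a keyed gadget of depth $k$ on $I$.*

*Proof.* Denote the $j$-th given gadget by $(\Omega^{(j)},X_j,p_j,z_j)$, and its positive sets by $F_j(\cdot)$. Note that gadget $0$ has index set $I$.

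*Construction.* A world is a tuple
$$\omega=\big(\sigma,(\omega_j)_{j\in I\cup\{0\}},\omega^*,i^*\big)\in\{0,1\}\times\prod_j\Omega^{(j)}\times\Omega^{(0)}\times I .$$
A point of index $i$ is a tuple $(i,\sigma,(v_l)_{l\ne i})$, where $\sigma$ is a bit, $l$ ranges over $(I\cup\{0\})\setminus\{i\}$, and $v_l\in X_l$. We call $v_l$ its $l$-th component. Set
$$p(\omega,i)=\big(i,\sigma,(p_l(\omega_l,i))_{l\ne i}\big).$$
The key $\kappa_j(\omega)$ consists of $j$ and all coordinates of $\omega$ except $\omega_j$. The keys have disjoint ranges.

Let $v\in X_j$ have index $i$, so that $i\neq j$. Define $e_j(v)$ to be $p(\omega,i)$ with its $j$-th component replaced by $v$. The map $e_j$ is injective and depends on $\omega$ only through $\kappa_j(\omega)$. It satisfies $e_j(p_j(\omega_j,i))=p(\omega,i)$.

Define $z$ as follows.

- For $i\in I$, let $z(\omega,i)=p(\omega,i)$.
- Let $z(\omega,0)$ be $p(\omega,i^*)$ with its bit replaced by $1-\sigma$ and its $0$-th component replaced by $p_0(\omega^*,i^*)$.
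- For a word $jh$ with $h$ nonempty, let $z(\omega,jh)=e_j(z_j(\omega_j,h))$.

This defines a gadget. For every $j\in I\cup\{0\}$, the point $z(\omega,j)$ does not involve $\omega_j$, so it is determined by $\kappa_j(\omega)$.

*(K1).* The tuple $(i^*,1-\sigma,\omega^*,(\omega_l)_{l\in I})$ has the same law as $(i,\sigma,\omega_0,(\omega_l)_{l\in I})$ for an independent uniform $i$. So $z(\omega,0)$ has the law of $p(\omega,i)$, which settles the empty word.

For a word $jh$, condition on $\kappa_j(\omega)$. This fixes $z(\omega,j)$ and $e_j$, and leaves $\omega_j$ uniform. After its first entry, the transcript is the image under $e_j$ of a transcript of gadget $j$. The claim follows from (G1) for that gadget and the word $h$.

*(K2).* The point $z(\omega,0)$ has bit $1-\sigma$, so it is not in $P(\omega)$. If $e_j(v)=p(\omega,i)$ for some $v\in F_j(\omega_j)$, then $v=p_j(\omega_j,i)$. This contradicts (G2) for gadget $j$.

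*(K3).* The branch $F^j(\omega)$ equals $e_j(F_j(\omega_j))$, with $z(\omega,0)$ added when $j=0$. Let $v,v'\in F_j(\omega_j)$ be distinct. If $e_j(v)$ and $e_j(v')$ both lay in some $P(\tilde\omega)$, then $v$ and $v'$ would both be negative points of the world $\tilde\omega_j$ of gadget $j$. This contradicts (G3). The point $z(\omega,0)$ is separated from the image of $e_0$ because their bits differ.

*(K4).* Once $\kappa_j(\omega)$ is fixed, the family of branches is an injective image of $\{F_j(\omega_j):\omega_j\in\Omega^{(j)}\}$. When $j=0$, one fixed point outside the image is also added to every member. Both operations preserve the triple property. ∎

**Tagging.** Given a keyed gadget, identify all its key values with distinct elements of $\mathbb Z_Q$, for a large enough $Q$. A *table* is a function $\tau:\Omega\to\mathbb Z_Q$, and $\Sigma\tau$ denotes the sum of its entries. For a point $v$, let
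$$[v,\tau]=\big(v,\ \tau|_{\Omega\setminus\Omega_v}\big).$$
This tagged point has the index of $v$. We call $v$ its *base*, and say that it *shows* the entries outside $\Omega_v$.

The *tagged gadget* has the pairs $(\omega,\tau)$ as its worlds. For such a world, let $\tau^j$ be the unique table that agrees with $\tau$ outside the entry $\omega$ and has $\Sigma\tau^j=\kappa_j(\omega)$. Writing $h_1$ for the first symbol of $h$, define
$$p\big((\omega,\tau),i\big)=[p(\omega,i),\tau],\qquad z\big((\omega,\tau),h\big)=[z(\omega,h),\tau^{h_1}],\qquad\kappa_j(\omega,\tau)=\tau^j .$$
A point with base $p(\omega,i)$ does not show the entry $\omega$. Hence $[p(\omega,i),\tau^j]=[p(\omega,i),\tau]$ for every $j$, as Definition 3 requires. The new keys have disjoint ranges, because their sums are the old keys.

**Lemma 14.**

*(i) Tagging a keyed gadget yields a strongly keyed gadget.*

*(ii) Tagging a strongly keyed gadget yields a good gadget.*

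*Proof of (i).* Let $(\omega,\tau)$ be uniform. Given $\omega$, the table $\tau^j$ is uniform among the $Q^{|\Omega|-1}$ tables with sum $\kappa_j(\omega)$.

*(K1).* Consider a word that begins with $j$, and condition on $\tau^j=\pi$. By the preceding observation, $\omega$ is then uniform on $\{\omega:\kappa_j(\omega)=\Sigma\pi\}$. The tagged transcript is the image of the original one under the fixed map $v\mapsto[v,\pi]$. So the claim follows from (K1) for the original gadget.

For the empty word, the bases $z(\omega,0)$ and $p(\omega,i)$ have the same law. In particular, every value $v$ they take has $\Omega_v\ne\varnothing$. A uniform table with a prescribed sum is uniform on any proper subset of its entries. In both cases, therefore, the shown entries given the base $v$ are uniform on $\mathbb Z_Q^{\Omega\setminus\Omega_v}$. The two tagged points have the same law.

*(K2) and (K3).* The bases of the points of $P(\omega,\tau)$ lie in $P(\omega)$, and those of $F^j(\omega,\tau)$ lie in $F^j(\omega)$. Distinct points of one branch use the same table, so they have distinct bases. Both properties are thus inherited from the original gadget.

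*(K4).* The family $\{F^j(\omega,\tau):\tau^j=\pi\}$ is the image of $\{F^j(\omega):\kappa_j(\omega)=\Sigma\pi\}$ under the injective map $v\mapsto[v,\pi]$.

*(K5).* Say that two tagged points *clash* at an entry if both show it and their values there differ. By (K2) for the original gadget, every point of $F(\omega,\tau)$ shows the entry $\omega$. For $j\ne l$, the tables $\tau^j$ and $\tau^l$ differ at $\omega$ and nowhere else. This gives the following fact.

> $(\ast)$ Two points in the same branch of $(\omega,\tau)$ do not clash. Two points in different branches clash at $\omega$ and nowhere else.

Two points of any $P(\tilde\omega,\tilde\tau)$ show parts of the same table $\tilde\tau$, so they do not clash. Hence points in different branches are separated.

*Proof of (ii).* By part (i), the tagged gadget satisfies (K1)–(K5). Averaging (K1) over the key gives (G1). Condition (K2) is (G2), and (K3) and (K5) together give (G3). It remains to prove (G4).

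Let $a=[v,\tau^j]$ and $a'=[v',\tau^l]$ be distinct points in branches $j$ and $l$ of $(\omega,\tau)$. Their bases are separated in the original gadget, by (K3) if $j=l$ and by (K5) otherwise. Hence *every entry is shown by $a$ or by $a'$*. Suppose that both points also lie in $F(\tilde\omega,\tilde\tau)$.

*Case 1: $j\ne l$.* The points clash at $\omega$. Applying $(\ast)$ to $(\tilde\omega,\tilde\tau)$ gives $\tilde\omega=\omega$. Every other entry is shown by one of the two points, and its shown value equals both that of $\tau$ and that of $\tilde\tau$. So $\tau$ and $\tilde\tau$ agree outside $\omega$. Since $F(\omega,\tau)$ does not depend on $\tau(\omega)$, we get $F(\tilde\omega,\tilde\tau)=F(\omega,\tau)$.

*Case 2: $j=l$.* The points do not clash, so by $(\ast)$ they lie in a single branch $j'$ of $(\tilde\omega,\tilde\tau)$. Together they show every entry, so $\tilde\tau^{j'}=\tau^j$. The keys have disjoint ranges, so $j'=j$.

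Now take three distinct points of $F(\omega,\tau)$. If two of them lie in different branches, then by Case 1 every set $F(\tilde\omega,\tilde\tau)$ that contains those two also contains the third.

Otherwise, all three lie in one branch $F^j(\omega,\tau)$. By (K4), we can name them $a,a',a''$ so that every branch $F^j(\tilde\omega,\tilde\tau)$ with $\tilde\tau^j=\tau^j$ that contains $a$ and $a'$ also contains $a''$. By Case 2, every set $F(\tilde\omega,\tilde\tau)$ that contains $a$ and $a'$ contains them in such a branch. It therefore contains $a''$. ∎

**Proof of Lemma 7.** We use induction on $k$, for all $I$ at once. For $k=0$, take a single world and $p(\omega,i)=i$. Then $F(\omega)=\varnothing$ and all four conditions hold trivially.

For $k\ge1$, we have $k-1<|I\setminus\{j\}|$ for every $j\in I\cup\{0\}$. The induction hypothesis and Lemma 13 give a keyed gadget of depth $k$. By Lemma 14, tagging it twice gives a good one. ∎

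**Proof of Theorem 5.**

*The class.* For each $T\ge1$, fix a good gadget of depth $T$ on $[m]$, where $m=T^3+1$. Place these gadgets on disjoint sets of points, and let $\mathcal F$ be the family of all their sets $F(\omega)$. This family has the triple property, so its VC dimension is at most two.

The domain $\mathcal X$ consists of $r$ disjoint copies of the domain of $\mathcal F$ and two extra points $x^+$ and $x^-$. A concept consists of $x^+$ and one member of $\mathcal F$ in each copy. A shattered set contains neither extra point and has at most two points in each copy. So the VC dimension is at most $2r\le d$.

*The environment.* Fix $T$ and $n$, and let $\rho=1/(r+2n)$. Draw independent uniform worlds $\omega_1,\dots,\omega_r$ of the depth-$T$ gadget. The target consists of $x^+$ and the set $F(\omega_g)$ in copy $g$, for each $g\in[r]$.

A *random location* is a variable $g$ that takes each value in $[r]$ with probability $\rho$, and the value $0$ otherwise. To sample from $\mu$, draw a random location $g$ and a uniform $i\in[m]$. Return $p(\omega_g,i)$ in copy $g$, or $x^-$ if $g=0$. By (G2), the target has $\mu$-measure zero.

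The adversary keeps a string $h_g$ for each copy, initially empty. In each round it acts as follows.

1. If a negative instance from a copy $g$ has just become visible under the lag, it appends that instance's index to $h_g$.
2. With probability $1/2$ it passes.
3. Otherwise, it draws a random location $g$. If $g\neq0$ and $h_g$ has no repeated nonzero symbol, it appends $0$ to $h_g$ and injects $z(\omega_g,h_g)$ in copy $g$. In the remaining cases it injects $x^+$.

Each round contributes at most one symbol, so $|h_g|\le t-1<T$ after step 1 of round $t$. The injections are thus well defined, and they lie in the target. The environment is realizable and has lag $n$.

*Counting mistakes.* The *script* records, for each round, whether it was a pass, its location, and the index drawn if it was a pass. The script is i.i.d. across rounds and independent of the worlds. It determines the strings $h_g$.

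Fix a round $t$ and a copy $g$. Let $E$ be the event that the negatives from copy $g$ before round $t$ have distinct indices and are all visible to the adversary in round $t$. This event depends only on the script of the first $t-1$ rounds. At most $n$ negatives are hidden, and each lies in copy $g$ with probability $\rho$. Hence
$$\Pr[E]\ge1-n\rho-\binom{t-1}2\frac1m .$$

Condition on any script of the first $t-1$ rounds for which $E$ holds, and let $h_g$ be the string after step 1 of round $t$. It is a word. The past instances from copy $g$ are exactly the entries of $\mathrm{tr}(\omega_g,h_g)$, placed at times fixed by the script. All other past instances, and all past labels, are functions of the script and the other worlds. Consider two events for round $t$.

- $A_1$: the adversary injects in copy $g$. This has probability $\rho/2$, and gives $x_t=z(\omega_g,h_g0)$.
- $A_0$: it passes, the location is $g$, and the index $i$ does not occur in $h_g$. This has probability at least $\frac\rho2(1-\frac{t-1}m)$, and gives $x_t=p(\omega_g,i)$ with $i$ uniform among the unused indices.

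By (G1) and the independence of the worlds, the labeled past together with $x_t$ has the same law given $A_1$ as given $A_0$. So the learner predicts $0$ with the same probability $\beta$ in both cases. It errs with probability $\beta$ given $A_1$, and with probability $1-\beta$ given $A_0$. The conditional probability of a mistake in copy $g$ in round $t$ is therefore at least $\frac\rho2(1-\frac{t-1}m)$.

Removing the conditioning, this probability is at least
$$\frac\rho2\Big(\Pr[E]-\frac{t-1}m\Big)\ge\frac\rho2\Big(1-n\rho-\binom t2\frac1m\Big)\ge\frac\rho2\Big(1-n\rho-\frac1{2T}\Big).$$
Summing over $t\in[T]$ and $g\in[r]$, and using $r\rho\le1$,
$$\mathbb E[M]\ge\frac T2\,r\rho\,(1-n\rho)-\frac14=\frac T2\cdot\frac{r(r+n)}{(r+2n)^2}-\frac14 .$$
Some fixed choice of $\omega_1,\dots,\omega_r$ attains at least this average. That choice fixes both $\mu$ and the target before the first round. ∎

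**Proof of Corollary 8.** For $a\ge0$, let block $a$ consist of the rounds $t$ with $an\le N_t<(a+1)n$. Since $N_t<T$, only the first $\lceil T/n\rceil$ blocks can be nonempty. The learner starts afresh in each block, so (3) holds for each block with that block's own optimum. These optima sum to at most $\mathrm{OPT}$.

Condition on the adversary's seed, all the learner's coins, and $u_1,\dots,u_{an}$. Through the end of block $a$ we have $N_t-n<an$. The conditioning therefore fixes the rounds of the block and all moves in it.

The block's negative instances are an initial segment of $u_{an+1},\dots,u_{(a+1)n}$, and these remain i.i.d. Hence the proof of (4) applies to the block with $N=n$. Taking expectations and summing over the blocks gives the claim. ∎

## D Missing Proofs from Section 5

**Proof of Theorem 9.** For a weight function $w$, let
$$\Phi(w)=\mathbb E_{R\sim\mathcal D^b}\big[\ln Z(w,R)\big].$$
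Lemma 12 gives $\Phi(w_1)\le d\ln(eb/d)$. The cell that contains a best concept gives $\Phi(w_{T+1})\ge\mathrm{OPT}\cdot\ln(1-\eta)$.

Let $H_t$ consist of the history before round $t$, the adversary's move in round $t$, and $(x_t,y_t)$. It determines $w_t$ and $w_{t+1}$, and $R_t$ is independent of it. Taking logarithms in Lemma 2(i) and averaging over $R_t$ gives
$$\eta\,\Pr[\hat y_t=1-y_t\mid H_t]\le\Phi(w_t)-\Phi(w_{t+1}).$$
Taking expectations and summing over $t$,
$$\eta\,\mathbb E[\mathrm{Mis}]\le d\ln\frac{eb}d+\eta(1+\eta)\,\mathbb E[\mathrm{OPT}].$$
This is the first claim.

For the second, condition on the history before round $t$ and on a pass in round $t$. Then $w_t$ is fixed, and $R_tx_t$ consists of $b+1$ i.i.d. draws from $\mathcal D$. By symmetry and Lemma 3, $\mathbb E[s(w_t,R_t,x_t)]\le2d/(b+1)$. By Lemma 2(ii), the learner abstains with probability at most $4d/(b+1)$. ∎
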